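# The Computational Price of Private Synthetic Graphs for Range Subgraph Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

A range subgraph counting query asks for the number of occurrences of a pattern among the vertices whose attributes lie in a given box. In constant dimension, all such queries for an $h$-vertex pattern can be answered efficiently under edge differential privacy with error $\tilde O(n^{h-2})$. In exponential time, a private *synthetic graph* attains the same error. We determine what polynomial time can attain.

We give an efficient $\varepsilon$-differentially private algorithm whose output graph has error $\tilde O(n^{h-1})$ for all triangle-free patterns of bounded size. This improves the bound $O(n^{h-1/2})$ that follows from private cut release. We then prove that the exponent $h-1$ is optimal, already in dimension one and for every $\varepsilon=o(\log n)$. The proof assumes that one-way functions exist and that $k$-Clique is not fixed-parameter tractable by circuits. Efficient synthesis therefore costs a factor $n^{1\pm o(1)}$ in accuracy. On sparse graphs the loss is almost total: under the same assumptions, no efficient private algorithm does substantially better than returning the empty graph.

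## 1 Introduction

Subgraph counts are basic statistics of a network, and analysts usually want them for subpopulations, such as an age group or a region. Chen et al. (2026) introduced differentially private (DP) algorithms for this task and showed that, in constant dimension, all ranges together cost little more than a single count.

Their algorithms publish noisy numbers. Data holders are often asked to publish a graph instead, because existing software can read it and its statistics are automatically consistent with each other. We ask how accurate such a graph can be.

**Definition 1.1** (Synthetic graph for range subgraph counting). *Let $G=(V,E)$ be an $n$-vertex graph with public attributes $\mathbf a:V\to\mathbb R^d$. For a box $q$, let $V_q=\{v:\mathbf a(v)\in q\}$ and $G_q=G[V_q]$. Let $f_H(\cdot)$ count subgraphs isomorphic to $H$. Given a fixed finite family $\mathcal H$ of connected patterns and a set $Q$ of boxes, a simple graph $\hat G$ on $V$ has* density error $\alpha$ *if*
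$$|f_H(\hat G_q)-f_H(G_q)|\le \alpha\, n^{|V(H)|}\qquad\text{for all } H\in\mathcal H,\ q\in Q .$$

**Definition 1.2** (Edge DP (Dwork et al., 2006; Nissim et al., 2007)). *An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(G)\in \mathcal E]\le e^\varepsilon\Pr[\mathcal A(G')\in \mathcal E]+\delta$ for every event $\mathcal E$ and all $G,G'$ differing in one edge. It is $\varepsilon$-DP if $\delta=0$.*

For constant $d$ and $\varepsilon$ there are two straightforward approaches.

- Run the range tree of Chen et al. (2026) and search for the graph that best fits its answers. This gives density error $\tilde O(n^{-2})$, which is nearly optimal, but the search takes exponential time.
- Release a graph that preserves all cuts up to $O(n^{3/2})$ (Gupta et al., 2012). This takes polynomial time, but the counting lemma only yields density error $O(n^{-1/2})$.

For linear queries no such gap arises: there are only $\binom n2$ possible edges, and linear programming fits a weighted graph to the noisy answers. Subgraph counts are nonlinear, and fitting them is hard in general (Böker et al., 2024). That hardness does not settle our question, because a private algorithm already holds a graph that fits, namely its input.

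**Our Contribution** We show that the polynomial-time threshold for triangle-free patterns is $1/n$.

**Theorem 1** (Efficient synthetic graphs). *Let $\mathcal H$ be a fixed finite family of triangle-free patterns and let $\varepsilon\in(0,1]$. There is an $\varepsilon$-DP algorithm, running in time $\mathrm{poly}(n,d,|Q|,1/\varepsilon)$, that with probability at least $1-1/n$ outputs a graph with density error*
$$O\left(\frac{\sqrt{\log (n|Q|)}}{\varepsilon n}+\frac1{\varepsilon^2n}\right).$$

The bound depends on the dimension only through $|Q|$. For constant $d$ there are only $n^{O(d)}$ distinct queries, so $Q$ may consist of all boxes.

If P = NP, the first approach above is efficient, so a matching lower bound needs assumptions. We use two standard ones.

- **(OWF)** There is a one-way function secure against polynomial-size circuits.
- **(Clique)** For every $c$ there is a $k$ such that $k$-Clique on $N$-vertex graphs has no circuits of size $O(N^c)$.

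The second is the non-uniform version of FPT $\ne$ W[1]. It follows from the non-uniform Exponential Time Hypothesis (Chen et al., 2006). Let $\mathcal B$ be the family of connected bipartite patterns with at most eight vertices.

**Theorem 2** (Matching lower bound). *Assume (OWF) and (Clique). Fix $\eta\in(0,1)$, and let $\varepsilon=o(\log n)$ and $\delta\le n^{-2}$. Let $d=1$, let $Q$ be the set of all intervals, and let $\mathcal H=\mathcal B$. No polynomial-time $(\varepsilon,\delta)$-DP algorithm achieves density error $n^{-1-\eta}$ with probability at least $2/3$ on all sufficiently large graphs. If $\varepsilon\le n^{-\eta}$, then (OWF) alone suffices.*

Consequently, for constant $d$ and $\varepsilon$ and any triangle-free family containing $\mathcal B$, the optimal additive errors for $h$-vertex patterns are as follows.

| Output | Running time | Optimal error |
|---|---|---|
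| Noisy answers | polynomial | $\tilde\Theta(n^{h-2})$ (Chen et al., 2026) |
| Synthetic graph | unbounded | $\tilde\Theta(n^{h-2})$ (by post-processing) |
| Synthetic graph | polynomial | $n^{h-1\pm o(1)}$ (Theorems 1 and 2) |

The range of $\varepsilon$ in Theorem 2 is essentially the largest possible. At $\varepsilon=3\ln n$, randomized response returns the input itself with high probability.

For sparse graphs the gap appears already for stars.

**Theorem 3** (Sparse graphs). *Take the assumptions and the parameters $\eta,\varepsilon,\delta,d,Q$ of Theorem 2. No polynomial-time $(\varepsilon,\delta)$-DP algorithm outputs, with probability at least $2/3$, a graph that preserves the numbers of edges, 2-stars and 3-stars in all intervals up to additive error $n^{1-\eta}$. This holds even if accuracy is required only on forests of maximum degree at most $n^{\eta}$.*

On these inputs the empty graph has error $O(n^{1+2\eta})$. The approximate-DP algorithm of Chen et al. (2026) answers the same queries with error $\tilde O(n^{2\eta})$ when $\varepsilon$ is constant and $\delta=n^{-2}$.

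Our lower bounds concern several patterns preserved by one graph, and not each pattern separately. We also do not determine the threshold on dense graphs when triangles are allowed. For the family of all patterns with at most $h\ge8$ vertices, it lies between $n^{-1-o(1)}$ and $\tilde O(n^{-1/2})$.

**Technical Overview** The algorithm linearizes all counts at a private pilot estimate that is within $O(\sqrt n)$ of the input in spectral norm. For a triangle-free pattern, the linearization error is quadratic in this norm and amounts to density $O(1/n)$. It remains to match the linear terms inside a spectral ball, which is a convex problem.

The lower bound faces two obstacles. First, the known hardness proofs for tabular synthetic data hide a digital signature in each person's record. One edge cannot hold a signature, and edge privacy gives no useful protection to a long string of edges. We therefore sign instances of $k$-Clique and hide only their solutions, each of which occupies $O(k^2)$ edges. The signatures force an accurate output to solve one of our instances. Privacy implies that it still does so, with noticeable probability, when the solution is erased from the input.

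Second, we must read a record from an *arbitrary* accurate graph, although the permitted error is far larger than the contribution of any record. We store $n^{2-O(\eta)}$ records in one graph, using small groups of vertices with almost identical neighborhoods. Signed counts of $K_{2,4}$, $K_{2,5}$ and $K_{2,6}$ are moments of the correlations between neighborhoods. Pairs within a group have density about $1/n$, so these moments detect the groups just below the threshold. We show that every accurate graph must contain such a group, and that the group spells out a valid record.

### 1.1 Related Work

**DP Subgraph Counting and Synthetic Graphs** Besides their range tree, Chen et al. (2026) prove information-theoretic lower bounds. They also give numerical answers with density error $O(\sqrt{\log(n|Q|)}/n)$ in any dimension, for constant $\varepsilon$. For triangle-free patterns, Theorem 1 attains this bound with an actual graph.

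Work on private synthetic graphs has concentrated on cuts (Gupta et al., 2012; Eliáš et al., 2020). Recent algorithms have nearly linear additive error together with a multiplicative error (Eliáš et al., 2026; Liu & Meng, 2026). On dense graphs their total error bound is still at least of order $n^{3/2}$. Peng & Xu (2025) preserve triangle-motif cuts, with error $\tilde O(n^{5/2})$ on dense graphs. Our pilot estimate follows the noise-and-project method of Gupta et al. (2012).

**Hardness of Private Release** Signatures were introduced into this area by Dwork et al. (2009). Ullman & Vadhan (2011) combined them with local checks expressed by two-way marginals. We use both ideas. Those results require privacy for an entire record, whereas edge DP protects a single bit, as in the per-attribute model of Ghazi et al. (2022).

A very recent preprint, *The Hardness of Private Release via Witness Recovery* (arXiv:2612.44335), appears to be related. We have not seen its statements, and we claim no priority for the principle of recovering a witness from a private output.

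Our construction of advice follows Ko (1983) and Krajíček et al. (1991). Forcing structure through moments of codegrees is familiar from quasirandomness (Chung et al., 1989) and finitely forcible graphons (Lovász & Szegedy, 2011).

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm of a matrix or the Euclidean norm of a vector, and $\|\cdot\|_F$ for the Frobenius norm. Let $A$ be the adjacency matrix of $G$. Let $\mathcal W$ be the set of symmetric $n\times n$ matrices with zero diagonal and entries in $[0,1]$. We use post-processing, basic composition, Hoeffding's inequality (also for sampling without replacement), and McDiarmid's inequality. Iterating Definition 1.2 gives the following.

**Fact 2.1** (Group privacy). *If $\mathcal A$ is $(\varepsilon,\delta)$-DP and $G,G'$ differ in at most $r$ edges, then $\Pr[\mathcal A(G')\in\mathcal E]\ge e^{-r\varepsilon}\Pr[\mathcal A(G)\in\mathcal E]-r\delta$.*

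**Randomized response** Let $\pi=1/(1+e^{\varepsilon/2})$. For each pair $u<v$, flip $A_{uv}$ independently with probability $\pi$, subtract $\pi$, and divide by $1-2\pi$. Denote the resulting symmetric zero-diagonal matrix by $\mathrm{RR}(A)$.

**Fact 2.2.** *For $\varepsilon\le1$, the matrix $B=\mathrm{RR}(A)$ is $\varepsilon/2$-DP. The entries of $B-A$ above the diagonal are independent, have mean zero, and are at most $5/\varepsilon$ in absolute value. Hence, for an absolute constant $C_0$, we have $\|B-A\|\le C_0\sqrt n/\varepsilon$ with probability at least $1-\frac1{3n}$ (Vershynin, 2018, Corollary 4.4.8).*

**Fact 2.3** (Rompel, 1990). *Under (OWF) there is an efficient signature scheme with deterministic verification and the following property. A polynomial-size adversary that sees the verification key and signatures on messages of its choice has negligible probability of producing a valid signature on a new message.*

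## 3 DP Synthetic Graphs

### 3.1 The algorithm

For a pattern $H$ with $h$ vertices, a query $q$ and a matrix $W$, define
$$\Phi_{H,q}(W)=\sum_{\phi:V(H)\to V_q}\ \prod_{ab\in E(H)}W_{\phi(a)\phi(b)} .$$
Only $O(n^{h-1})$ maps are non-injective, so
$$\Phi_{H,q}(A)=|\mathrm{Aut}(H)|\,f_H(G_q)+O(n^{h-1}).\tag{1}$$
Let $D\Phi_{H,q}(W)[\Delta]$ be the derivative at $W$ in direction $\Delta$. Put $R=C_0\sqrt n/\varepsilon$ and $\tau=C_1\sqrt{\log(n|Q|)}/\varepsilon$, where $C_1$ is a large constant depending on $\mathcal H$.

**Algorithm 1** SYNTH$(G,\mathcal H,Q,\varepsilon)$

1. Draw two independent copies $B_1,B_2$ of $\mathrm{RR}(A)$.
2. Find $W_0\in\mathcal W$ minimizing $\|W_0-B_1\|/R$ up to additive error 1.
3. Find $W_1\in\mathcal W$ minimizing, up to additive error 1,
$$\max\left\{\frac{\|W_1-B_1\|}{R},\ \max_{H\in\mathcal H,\,q\in Q}\frac{|D\Phi_{H,q}(W_0)[W_1-B_2]|}{\tau\, n^{|V(H)|-1}}\right\}.$$
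4. Return the graph $\hat G$ that contains each pair $uv$ independently with probability $(W_1)_{uv}$.

Steps 2 and 3 approximately minimize efficiently computable convex functions over a cube, so they take polynomial time (Grötschel et al., 1988).

### 3.2 The analysis

**Privacy** The algorithm reads $G$ only in Step 1. It is $\varepsilon$-DP by Fact 2.2, composition and post-processing.

**Utility** Triangle-freeness is used only in the next lemma.

**Lemma 3.1.** *Let $H$ be triangle-free with $h$ vertices. For $W,W'\in\mathcal W$ and $\Delta=W'-W$,*
$$\big|\Phi_{H,q}(W')-\Phi_{H,q}(W)-D\Phi_{H,q}(W)[\Delta]\big|\le |E(H)|^2\,n^{h-2}\,\|\Delta\|^2 .$$

*Proof.* Restrict all matrices to $V_q$, which does not increase $\|\Delta\|$. By Taylor's theorem, the left side is half the absolute value of the second derivative in direction $\Delta$ at some $W''$ between $W$ and $W'$. This derivative has one term for each ordered pair of distinct edges $e,e'$ of $H$. In that term, $e$ and $e'$ carry $\Delta$ and the other edges carry $W''$. It suffices to bound each term by $n^{h-2}\|\Delta\|^2$.

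Suppose $e=ab$ and $e'=ac$. Then $bc$ is not an edge. After fixing the images of the other $h-3$ vertices, the sum is a factor in $[0,1]$ times
$$\sum_u x_a(u)\,(\Delta x_b)(u)\,(\Delta x_c)(u),$$
for some vectors $x_a,x_b,x_c$ with entries in $[0,1]$. Its absolute value is at most $\|\Delta x_b\|\|\Delta x_c\|\le n\|\Delta\|^2$.

Suppose $e=ab$ and $e'=a'b'$ are disjoint. Since $H$ has no triangle, the edges between $\{a,b\}$ and $\{a',b'\}$ form a matching. After renaming, they are among $ba'$ and $b'a$. After fixing the other $h-4$ vertices, the sum is a factor in $[0,1]$ times
$$\mathrm{tr}\,(D_a\Delta D_b\,Z\,D_{a'}\Delta D_{b'}\,Z').$$
Here the matrices $D$ are diagonal with entries in $[0,1]$, and each of $Z,Z'$ is either $W''$ or the all-ones matrix. By Cauchy–Schwarz, the absolute value of the trace is at most $\|\Delta\|^2\|Z\|_F\|Z'\|_F\le n^2\|\Delta\|^2$. ∎

*Proof of Theorem 1.* The coefficient of each pair $uv$ in the linear form $D\Phi_{H,q}(W_0)[\cdot]$ is $O(n^{h-2})$, and $B_2$ is independent of $W_0$. By Fact 2.2, Hoeffding's inequality and a union bound, with probability at least $1-\frac2{3n}$,
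$$\|A-B_1\|\le R\quad\text{and}\quad |D\Phi_{H,q}(W_0)[A-B_2]|\le\tau n^{h-1}\ \text{ for all }H,q .$$
Then $A$ has value at most 1 in both optimization problems, so $W_0$ and $W_1$ have value at most 2. It follows that
$$\|A-W_0\|\le3R,\qquad \|W_1-W_0\|\le4R,\qquad |D\Phi_{H,q}(W_0)[W_1-A]|\le3\tau n^{h-1}.$$
Applying Lemma 3.1 to $(W_0,W_1)$ and to $(W_0,A)$ gives
$$|\Phi_{H,q}(W_1)-\Phi_{H,q}(A)|=O(\tau n^{h-1}+R^2n^{h-2}).$$

As in (1), given $W_1$ we have $|\mathrm{Aut}(H)|\,\mathbb E f_H(\hat G_q)=\Phi_{H,q}(W_1)+O(n^{h-1})$. Each coin in Step 4 affects $f_H(\hat G_q)$ by $O(n^{h-2})$. By McDiarmid's inequality, with probability at least $1-\frac1{3n}$ all counts are within $O(n^{h-1}\sqrt{\log(n|Q|)})$ of their means. Combining these estimates with (1) proves the theorem. ∎

For patterns with triangles, replacing one edge at a time gives $|\Phi_{H,q}(W_1)-\Phi_{H,q}(A)|=O(Rn^{h-1})$. So the same output also retains the $n^{-1/2}$ guarantee of cut release.

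## 4 The Lower Bound

Call a polynomial $g$ in $s$ variables a *test* if it has degree at most 2, has no constant term, and the absolute values of its coefficients sum to at most $s$. A *solution* of $g$ is a string $b\in\{0,1\}^s$ with $g(b)=1$ and $b_s=0$.

**Definition 4.1** (Embedding). *Fix $\eta$ and a notion of accuracy. An* embedding *gives, for every large $s$, a set of $n=s^{O(1)}$ vertices with attributes, where $s\le n^\eta$, and an integer $M\le n^2/s^2$. It also gives two polynomial-time maps: a randomized map $\mathrm{Enc}$ from $(\{0,1\}^s)^M$ to graphs, and a map $\mathrm{Dec}$ from graphs to lists of strings in $\{0,1\}^s$. They satisfy:*

- *(E1) For fixed coins, flipping one input bit changes at most two edges of the output of $\mathrm{Enc}$.*
- *(E2) Let $b^1,\dots,b^M$ be solutions of a test $g$, and let $G=\mathrm{Enc}(b^1,\dots,b^M)$. With probability at least $0.9$, for every graph $\hat G$ that is accurate for $G$, the list $\mathrm{Dec}(\hat G)$ contains a string $b$ with $g(b)>0$.*

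### 4.1 From embeddings to hardness

**Proposition 4.2.** *Suppose an embedding exists. Under the assumptions and privacy parameters of Theorem 2, no polynomial-time DP algorithm is accurate with probability at least $2/3$ on all sufficiently large graphs in the range of $\mathrm{Enc}$.*

*Proof.* Suppose $\mathcal A$ is such an algorithm. Fix $k\ge2$ and let $N$ be large. Use the signature scheme of Fact 2.3 with security parameter $N$. Given a verification key, a *valid record* $(\Gamma,\sigma,K)$ consists of a graph $\Gamma$ on $[N]$, a valid signature $\sigma$ on $\Gamma$, and an ordered $k$-clique $K$ of $\Gamma$.

*Step 1: a test for valid records.* We use the following coordinates:

- a flag $\varphi$;
- one coordinate for each wire of an AND/NOT circuit that verifies $(\Gamma,\sigma)$, including the input wires $e_{uv}$ that describe $\Gamma$;
- *clique coordinates* $x_{a,u}$ and $z_{a,a',u,v}$, for $a,a'\in[k]$ with $a<a'$ and $u,v\in[N]$.

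Let $\Pi$ be the sum of the following penalties, with the convention $e_{uu}=0$:

- $xy-2xz-2yz+3z$ for every AND gate $z=x\wedge y$, and likewise for every relation $z_{a,a',u,v}=x_{a,u}\wedge x_{a',v}$;
- $(x+z-\varphi)^2$ for every NOT gate $z=\neg x$, and $(z-\varphi)^2$ for the output wire $z$;
- $(\sum_ux_{a,u}-\varphi)^2$ for every $a$, and $z_{a,a',u,v}(1-e_{uv})$ for all $a<a'$ and $u,v$.

The first penalty vanishes exactly when $z=xy$ (Rosenberg, 1975). Every penalty is a nonnegative integer on Boolean inputs and vanishes at the zero string.

Put $g=\varphi-\Pi$. If $g(b)>0$, then $\varphi=1$ and $\Pi=0$, so $b$ describes a valid record. Conversely, each valid record has an encoding with $g=1$. In this encoding only the clique coordinates depend on $K$, and at most $k^2$ of them equal 1.

Pad the strings with zeros to length $s=N^{c_0}$. For a suitable $c_0$ that depends on the signature scheme but *not on $k$*, and all large $N$, the polynomial $g$ is a test and the encodings are solutions.

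*Step 2: the output solves one of the instances.* Let $\mathcal Y$ be the set of graphs on $[N]$ that contain a $k$-clique, and fix one clique in each. For an $M$-subset $\{\Gamma_1,\dots,\Gamma_M\}$ of $\mathcal Y$, listed lexicographically, consider the following experiment. Generate keys, sign each $\Gamma_t$, and encode its record as $b^t$. Then compute the list
$$\mathrm{Dec}(\mathcal A(\mathrm{Enc}(b^1,\dots,b^M))).$$

By (E2), this list contains a valid record with probability at least $0.9\cdot\frac23=0.6$. By Fact 2.3, it contains a valid record for an unsigned graph with negligible probability. This holds uniformly over the $M$-subsets, because a forger can receive the worst subset and its cliques as advice. Hence there is an index $t$ such that the list contains a valid record for $\Gamma_t$ with probability at least $1/(2M)$.

*Step 3: erasing the clique.* Modify the experiment by setting the clique coordinates of $b^t$ to zero. For fixed keys, signatures and coins of Enc, this changes at most $2k^2$ edges. Since $\varepsilon=o(\log n)=o(\log s)$, we have $e^{-2k^2\varepsilon}\ge s^{-1/2}$. Also $\delta\le n^{-2}\le1/(s^2M)$. By Fact 2.1, the modified experiment finds a $k$-clique of $\Gamma_t$ with probability at least
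$$\frac{s^{-1/2}}{2M}-\frac{2k^2}{s^2M}\ge\frac1{sM}.$$
Running it requires only the cliques of the other $M-1$ graphs. We say that these $M-1$ graphs *solve* $\Gamma_t$.

*Step 4: small circuits for $k$-Clique.* Let $\mathcal Z\subseteq\mathcal Y$ have size $z\ge2M$. Every $M$-subset of $\mathcal Z$ has a member that is solved by the rest. So some $(M-1)$-subset solves at least
$$\binom zM\Big/\binom z{M-1}\ge \frac z{2M}$$
members of $\mathcal Z$. Start from $\mathcal Z=\mathcal Y$, and repeatedly store such a subset with its cliques and remove the graphs it solves. After at most $2MN^2$ rounds fewer than $2M$ graphs remain, and we store these too.

On input $\Gamma$, run the modified experiment $sMN^2$ times with each stored subset. Accept if a $k$-clique of $\Gamma$ is found or if $\Gamma$ is a stored graph. No graph outside $\mathcal Y$ is accepted. Each graph in $\mathcal Y$ is rejected with probability at most $e^{-N^2}$, so one choice of coins works for all inputs. For large $N$ this gives a circuit of size $N^{c}$, with $c$ independent of $k$. This contradicts (Clique).

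*The case $\varepsilon\le n^{-\eta}$.* Here $s\varepsilon\le1$. In Step 3, replace all of $b^t$ by zeros, which changes at most $2s$ edges. The experiment no longer uses a signature on $\Gamma_t$, yet it produces one with probability at least $\frac{e^{-2}}{2M}-\frac{2}{sM}\ge\frac1{20M}$. This contradicts Fact 2.3. ∎

### 4.2 The construction

To prove Theorem 2, it remains to construct an embedding for density error $\alpha=n^{-1-\eta}$ and the family $\mathcal B$. Let $c=\lceil155/\eta\rceil$ and put
$$m=s^c,\qquad \kappa=m\,s^{-125},\qquad \theta=s^{-5},\qquad M=\theta m\kappa,\qquad n=m+2s\kappa .$$
Then $s\le n^\eta$ and $M\le n^2/s^2$. We also have $\kappa\ge s^{30}$, $\log n=O(\log s)$, and $\alpha n^2=O(s^{-30}\kappa)$.

**Vertices** There is a set $Y$ of $m$ vertices with attribute 0. For each $i\in[s]$ there are two *classes*: $L_i=\{\ell_{x,i}:x\in[\kappa]\}$ with attribute $-i$, and $R_i=\{r_{x,i}:x\in[\kappa]\}$ with attribute $i$. The $2s$ vertices with first index $x$ form *group* $x$. For $0\le i,j\le s$, let $X_{i,j}$ be the set of vertices with attribute in $[-i,j]$.

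**Encoding** We describe a graph by its sign matrix $S$, which is $+1$ on edges, $-1$ on non-edges and $0$ on the diagonal. Fix a set of $\theta m$ vertices of $Y$. Assign the $M$ input strings, by a uniformly random bijection, to the pairs $(x,y)$ with $x\in[\kappa]$ and $y$ in this set. Assign the zero string to all other pairs in $[\kappa]\times Y$. Writing $b^{x,y}$ for the string at $(x,y)$, set
$$S(y,\ell_{x,i})=S(y,r_{x,i})=\xi_{x,y}\,(-1)^{b^{x,y}_i},$$
where the $\xi_{x,y}$ are independent uniform signs. All remaining pairs of vertices get independent uniform signs. Property (E1) is immediate.

**Decoding** Let $\hat G$ have sign matrix $\hat S$. For $v,w\notin Y$, let $\mathrm{dist}(v,w)$ be the fraction of $y\in Y$ with $\hat S_{vy}\ne\hat S_{wy}$. For each $v_0\in L_1$, let $v_i$ be a vertex of $L_i$ nearest to $v_0$. For each such $v_0$ and each $y\in Y$, output the string $b(y)$ given by
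$$b_i(y)=\mathbf 1[\hat S_{v_iy}\ne\hat S_{v_sy}].$$

### 4.3 The analysis

For a vertex set $X$ and an integer $p$, define
$$P_X(v,w)=\frac1m\sum_{z\in X}S_{vz}S_{wz},\qquad \Psi_p(X)=\sum_{v,w\in X,\ v\ne w}P_X(v,w)^p .$$
Write $P=P_Y$. Hats denote the same quantities in $\hat G$. For $v,w\notin Y$ we have $\mathrm{dist}(v,w)=(1-\hat P(v,w))/2$. Throughout, $\hat G$ is any graph with density error $\alpha$.

We first show that counts of bipartite patterns determine the moments $\Psi_p$.

**Lemma 4.3.** *For every $X=X_{i,j}$ and $p\le6$, we have $|\hat\Psi_p(X)-\Psi_p(X)|=O(\alpha n^2)$.*

*Proof.* Let $\mathrm{inj}(F)$ count the injective homomorphisms of $F$ into the graph induced on $X$. We claim that for every bipartite $F$ with at most eight vertices, the values of $\mathrm{inj}(F)$ in $G$ and $\hat G$ differ by $O(\alpha n^{|V(F)|})$.

For connected $F$ this is the accuracy hypothesis. If $F$ is a disjoint union of $F_1$ and $F_2$, then in either graph
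$$\mathrm{inj}(F_1)\,\mathrm{inj}(F_2)=\mathrm{inj}(F)+\sum_{F'}\mathrm{inj}(F')+O(n^{|V(F)|-2}),$$
where $F'$ ranges over the ways of identifying one vertex of $F_1$ with one vertex of $F_2$. Each $F'$ is bipartite and has fewer components than $F$. Since $\alpha\ge n^{-2}$, the claim follows by induction on the number of components.

Now $m^p\Psi_p(X)$ is the sum of $\prod_{a=1}^pS_{vz_a}S_{wz_a}$ over $v\ne w$ in $X$ and $z_1,\dots,z_p\in X\setminus\{v,w\}$. Group the terms according to which $z_a$ coincide. Use $S_{uv}^2=1$ and $S_{uv}=2A_{uv}-1$ for $u\neq v$. This expresses $m^p\Psi_p(X)$ as a fixed linear combination of numbers $\mathrm{inj}(F)$ with $F\subseteq K_{2,p}$. The claim and $n\le2m$ finish the proof. ∎

Let $\mathcal D$ be the distribution that gives a uniformly random input string with probability $\theta$ and the zero string otherwise. Put
$$\mu_{ij}=1-2\Pr_{b\sim\mathcal D}[b_i\ne b_j].$$
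Then $1-2\theta\le\mu_{ij}\le1$ and $\mu_{jj}=1$.

**Lemma 4.4.** *With probability at least $0.9$, the graph $G$ satisfies the following.*

- *(a) $|P_X(v,w)|=O(\sqrt{\log n/n})$ for all $X=X_{i,j}$ and all $v\ne w$ that are not in a common group.*
- *(b) $|P(\ell_{x,i},r_{x,j})-\mu_{ij}|=O(\sqrt{\log n/n})$ for all $x,i,j$.*

*Proof.* Part (b) is Hoeffding's inequality for the $\theta m$ strings assigned to group $x$, which are sampled without replacement.

For (a), condition on the bijection. Unless both $v$ and $w$ lie in $Y$, the nonzero products $S_{vz}S_{wz}$ are independent uniform signs. If both lie in $Y$, the only dependence is that the $2s$ products from group $x$ share the sign $\xi_{x,v}\xi_{x,w}$. In all cases $mP_X(v,w)$ is a weighted sum of independent signs whose squared weights total at most $n+4s^2\kappa=O(n)$. Apply Hoeffding's inequality and a union bound. ∎

Assume (a) and (b) from now on, and let $\zeta=s^{-28}$. The next lemma uses the ranges to isolate pairs of classes.

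**Lemma 4.5.** *For all $i,j\in[s]$ and $p\in\{4,5,6\}$,*
$$\Big|\sum_{v\in L_i,\,w\in R_j}\hat P(v,w)^p-\kappa\mu_{ij}^p\Big|\le\zeta\kappa,\tag{2}$$
$$\sum_{v,w\in L_1\cup\dots\cup L_i}\hat P(v,w)^4\le(i^2+\zeta)\kappa .\tag{3}$$
*The sum in (3) includes $v=w$, and (3) also holds with $R$ in place of $L$.*

*Proof.* Fix a set $X=X_{i,j}$ with $0\le i,j\le s$. At most $4s^2\kappa$ ordered pairs lie in a common group. So (a) gives $\Psi_2(V)=O(n\log n)$ and $\Psi_4(X)=O(s^2\kappa)$. By Lemma 4.3 the same bounds hold in $\hat G$.

We first replace $P_X$ by $P$, by an argument that applies to either graph. Let $J$ be the coordinate projection onto $X\setminus Y$, and let $\Delta=P_X-P=SJS/m$. Every entry of $\Delta$ has absolute value at most $2s\kappa/m=2s^{-124}$. Since $0\preceq SJS\preceq S^2$,
$$\|\Delta\|_F^2\le\|S^2\|_F^2/m^2=\Psi_2(V)+O(n)=O(m\log n).$$
Therefore $\sum\Delta(v,w)^4=O(s^{-248}m\log n)=O(s^{-122}\kappa)$.

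For $p\in\{4,5,6\}$ we have $|P_X^p-P^p|=O((|P_X|+|\Delta|)^3|\Delta|)$ entrywise. Hölder's inequality gives
$$\Big|\Psi_p(X)-\sum_{v\ne w\in X}P(v,w)^p\Big|=O\big((s^2\kappa)^{3/4}(s^{-122}\kappa)^{1/4}\big)=O(s^{-29}\kappa).$$
Using this in both graphs, together with Lemma 4.3, we obtain
$$\sum_{v\ne w\in X}\hat P(v,w)^p=\sum_{v\ne w\in X}P(v,w)^p+O(s^{-29}\kappa).\tag{4}$$
By (a), pairs that are not in a common group contribute only $O(\log^2n)=O(s^{-29}\kappa)$ to the right side.

Add (4) for $X_{i,j}$ and $X_{i-1,j-1}$, and subtract it for $X_{i-1,j}$ and $X_{i,j-1}$. Only the pairs between $L_i$ and $R_j$ survive, and (b) gives (2).

For (3), take $X=X_{i,0}$ and $p=4$. The right side of (4) is at most $i(i-1)\kappa+\zeta\kappa$. On the left, drop the nonnegative terms that involve $Y$. Then add to both sides the $i\kappa$ diagonal terms, each equal to 1. The proof for $R$ is symmetric. ∎

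For $v\notin Y$, let $t(v)$ be the number of other vertices in the class of $v$ at distance at most $1/4$ from $v$. Such near-duplicates are rare.

**Lemma 4.6.** *For every $i\in[s]$, we have $\sum_{v\in L_i\cup R_i}t(v)=O(\theta s^2\kappa)$.*

*Proof.* Let $\mathbf e_v$ be the fourth tensor power of the unit vector $(\hat S_{vy}/\sqrt m)_{y\in Y}$, so that $\langle \mathbf e_v,\mathbf e_w\rangle=\hat P(v,w)^4$. Put $\mathbf l_i=\sum_{v\in L_i}\mathbf e_v$ and $\mathbf r_i=\sum_{w\in R_i}\mathbf e_w$. By (2), (3) and $\mu_{ij}^4\ge1-8\theta$,
$$\Big\|\sum_{j\le i}(\mathbf l_j-\mathbf r_j)\Big\|^2\le2(i^2+\zeta)\kappa-2i^2(1-8\theta-\zeta)\kappa=O(\theta s^2\kappa).$$
Subtracting consecutive partial sums gives $\|\mathbf l_i-\mathbf r_i\|^2=O(\theta s^2\kappa)$. By (2) again,
$$\|\mathbf l_i\|^2+\|\mathbf r_i\|^2=\|\mathbf l_i-\mathbf r_i\|^2+2\langle\mathbf l_i,\mathbf r_i\rangle\le2\kappa+O(\theta s^2\kappa).$$
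On the left, the diagonal terms contribute $2\kappa$ and all other terms are nonnegative. Each pair counted by $t$ contributes at least $1/16$. ∎

We can now find a complete group inside $\hat G$. Let $\gamma=s^{-7}$. Call $v\in L_i$ and $w\in R_j$ *partners* if $|\hat P(v,w)-\mu_{ij}|\le\gamma$. Partners are at distance at most $2\theta$.

**Lemma 4.7.** *There are $v_0\in L_1$ and vertices $v_i\in L_i$, $w_j\in R_j$ for $i,j\in[s]$ such that every $v_i$ is a partner of every $w_j$. Moreover, $v_i$ is the unique vertex of $L_i$ nearest to $v_0$.*

*Proof.* Fix $i,j$. Expanding the square and applying (2) with $p=4,5,6$ gives
$$\sum_{v\in L_i,\,w\in R_j}\hat P(v,w)^4\,(\hat P(v,w)-\mu_{ij})^2\le4\zeta\kappa .$$
So non-partners contribute at most $4\zeta\kappa/\gamma^2=4s^{-14}\kappa$ to $\sum\hat P^4$. By (2), the bipartite graph of partners between $L_i$ and $R_j$ has at least $(1-9\theta)\kappa$ edges.

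In this graph, two neighbors of one vertex are at distance at most $4\theta$. Hence every edge $vw$ satisfies $\deg v\le1+t(w)$ and $\deg w\le1+t(v)$. It follows that
$$2(1-9\theta)\kappa\le\sum_{\text{edges }vw}\Big(\frac{\deg v}{\deg w}+\frac{\deg w}{\deg v}\Big)\le\sum_{u\text{ not isolated}}(1+t(u)).$$
By Lemma 4.6, only $O(\theta s^2\kappa)$ of its $2\kappa$ vertices are isolated.

Call a vertex $v\notin Y$ *bad* if $t(v)>0$ or if it has no partner in some class on the opposite side. Summing over $i,j$, there are $O(\theta s^4\kappa)=o(\kappa)$ bad vertices. The vertices of $L_1$ that are not bad have pairwise distances greater than $1/4$. So each bad vertex is within distance $1/8$ of at most one of them. Consequently, some $v_0\in L_1$ has no bad vertex within distance $1/8$.

Let $w_j\in R_j$ be a partner of $v_0$, and let $v_i\in L_i$ be a partner of $w_1$. These vertices exist and are not bad, because each is within $4\theta$ of $v_0$. Thus $v_i$ has a partner $w'\in R_j$, and $\mathrm{dist}(w',w_j)\le8\theta$. Since $t(w_j)=0$, we have $w'=w_j$.

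Finally, since $t(v_i)=0$, every other vertex of $L_i$ is at distance more than $1/4-4\theta>4\theta$ from $v_0$. ∎

*Proof of Theorem 2.* We verify (E2). Consider the strings $b(y)$ that Dec outputs for the vertex $v_0$ of Lemma 4.7. We have
$$\Big|\mathrm{dist}(v_i,w_j)-\frac{1-\mu_{ij}}2\Big|\le\frac\gamma2,\qquad \mathrm{dist}(v_j,w_j)\le\frac\gamma2 .$$
Hence, for a uniformly random $y\in Y$ and all $i,j$,
$$\Big|\Pr_y[b_i(y)\ne b_j(y)]-\Pr_{b\sim\mathcal D}[b_i\ne b_j]\Big|\le\gamma .$$
Both distributions are supported on strings with $b_s=0$. On such strings,
$$2b_ib_j=\mathbf 1[b_i\ne b_s]+\mathbf 1[b_j\ne b_s]-\mathbf 1[b_i\ne b_j],$$
including when $i=j$. So the two expectations of any monomial of degree one or two differ by at most $2\gamma$.

If the inputs are solutions of a test $g$, then $\mathbb E_{\mathcal D}\,g=\theta$. Therefore
$$\mathbb E_y\,g(b(y))\ge\theta-2\gamma s=s^{-5}-2s^{-6}>0,$$
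and some $b(y)$ has $g(b(y))>0$. This proves (E2), and Proposition 4.2 completes the proof. ∎

The embedding for Theorem 3 is simpler and is given in Appendix A.

## 5 Conclusion

Under standard assumptions, publishing a graph is strictly harder than publishing its range subgraph counts. For triangle-free patterns in constant dimension, the best density error is $n^{-2+o(1)}$ for answers and $n^{-1\pm o(1)}$ for efficiently computable graphs. On sparse graphs, efficient synthesis gives almost no worst-case accuracy.

The main open question is whether density error $n^{-1+o(1)}$ is attainable for patterns that contain triangles. Lemma 3.1 fails for them, since $\mathrm{tr}(\Delta^2W)$ can be of order $n^{5/2}$ when $\|\Delta\|=O(\sqrt n)$. It would also be interesting to know whether (OWF) alone suffices for constant $\varepsilon$.

## A Missing proof of Theorem 3

By Proposition 4.2, it suffices to construct an embedding for the accuracy notion of Theorem 3 whose range consists of forests of maximum degree at most $n^\eta$.

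**Construction** Let $M=s^{\lceil15/\eta\rceil}$ and $n=(2s+1)M$. The permitted error is $\lambda=n^{1-\eta}\le s^{-13}M$. Take $Y=[M]$ with attribute 0. For $i\in[s]$, take $L_i=\{\ell_{t,i}:t\in[M]\}$ with attribute $-i$ and $R_i=\{r_{t,i}:t\in[M]\}$ with attribute $i$. Write $L=\bigcup_iL_i$ and $R=\bigcup_iR_i$.

Enc joins $t\in Y$ to $\ell_{t,i}$ and $r_{t,i}$ exactly when $b^t_i=1$. The result is a forest of stars with maximum degree at most $2s\le n^\eta$, and (E1) holds.

In $\hat G$, let $u_i(y)$ and $u_i'(y)$ be the numbers of neighbors of $y\in Y$ in $L_i$ and $R_i$. Dec outputs every vector $u(y)$ that lies in $\{0,1\}^s$. We verify (E2) for an accurate $\hat G$.

**Removing stray edges** Call an edge *stray* unless it joins $Y$ to $L\cup R$. The graph $G$ has none. So $\hat G$ has at most $\lambda$ edges inside each of $L$, $Y$ and $R$. By inclusion–exclusion on the intervals $V$, $L\cup Y$, $Y\cup R$ and $Y$, it has at most $4\lambda$ edges between $L$ and $R$.

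The identity $x^3=6\binom x3+6\binom x2+x$ and the three star counts on $V$ give $\sum_v\deg(v)^3=O(s^3M)$ in $\hat G$. Let $\sigma(v)\le\deg(v)$ be the number of stray edges at $v$. By Cauchy–Schwarz, the number of 2-stars containing a stray edge is at most
$$\sum_v\sigma(v)\deg(v)\le\Big(\sum_v\sigma(v)\Big)^{1/2}\Big(\sum_v\deg(v)^3\Big)^{1/2}=O(s^{-5}M).$$
Delete all stray edges. This leaves $u$ and $u'$ unchanged, and the edge and 2-star counts of every interval remain within $O(s^{-5}M)$ of those of $G$.

**Moments** Put $U_i=u_1+\dots+u_i$ and $U'_i=u'_1+\dots+u'_i$. The number of 2-stars in the interval $[-i,j]$ is now
$$\sum_{y\in Y}\binom{U_i(y)+U'_j(y)}2+\sum_{v\in L_1\cup\dots\cup L_i\cup R_1\cup\dots\cup R_j}\binom{\deg v}2 .$$
The second sum cancels when we take the mixed difference in $i$ and $j$. Together with the edge counts, this gives, up to errors $O(s^{-5}M)$,
$$\sum_yu_i\approx\sum_tb_i^t,\qquad\sum_yu_i'\approx\sum_tb_i^t,\qquad\sum_yu_iu'_j\approx\sum_tb_i^tb_j^t .\tag{5}$$
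The second sum is also nonnegative. So the interval $[-i,0]$ gives
$$\sum_yU_i^2\le\sum_t(b_1^t+\dots+b_i^t)^2+O(s^{-5}M),$$
and the interval $[0,i]$ gives the same bound for $U_i'$.

With (5), we obtain $\sum_y(U_i-U'_i)^2=O(s^{-3}M)$, and hence $\sum_y(u_i-u_i')^2=O(s^{-3}M)$. Since $(b_i^t)^2=b_i^t$, another use of (5) gives
$$\sum_y\big[u_i(u_i-1)+u_i'(u_i'-1)\big]=\sum_y\big[(u_i-u_i')^2+2u_iu_i'-u_i-u_i'\big]=O(s^{-3}M).\tag{6}$$

**Extracting a string** Call $y$ *good* if $u(y)=u'(y)\in\{0,1\}^s$. All the quantities above are integers, so summing over $i$ shows that only $O(s^{-2}M)$ vertices of $Y$ are not good.

For integers $x\ge0$ we have $x\le x^2\le1+2x(x-1)$. By (6), the vertices that are not good contribute $O(s^{-2}M)$ to $\sum_yu_i^2$ and to $\sum_y(u_j')^2$, and hence to each sum in (5).

Suppose the inputs are solutions of a test $g$. Since $g$ has no constant term and its coefficients have total absolute value at most $s$,
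$$\sum_{y\text{ good}}g(u(y))\ge\sum_tg(b^t)-O(s^{-1}M)=M-O(M/s)>0 .$$
So some good $y$ has $g(u(y))>0$. This proves (E2) and Theorem 3. ∎
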